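# How Fast Do Comparison Trees Shrink Their Cells? The Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparison tree picks two random pivots, sends every item to the closer one, and recurses. It needs neither coordinates nor distances. Haghiri, Garreau and von Luxburg (2018) showed that its cells shrink when the data have a density bounded above and below on a cube. Their bound requires a depth exponential in the dimension $d$, and they raised the problem of improving it.

We determine the right exponent for the average cell diameter. For every bounded distribution on $\mathbb R^d$, a depth of $O(d^{3/2}\log^2 d)$ brings the average diameter below half the diameter of the data. Some distributions require $\Omega(d^{3/2}/\sqrt{\log d})$ levels. The upper bound extends to any ambient dimension, up to a term proportional to the variance outside the best $d$-dimensional affine subspace. We also show that anchoring each comparison at a pivot reduces the depth to $O(d\log^2 d)$ and makes the decay geometric, which is optimal up to the logarithms. The upper bounds concern Euclidean data, exact comparisons, and pivots chosen without labels.

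## 1 Introduction

Consider a learner who cannot see its data points or measure their distances. It can only submit three items to an oracle and learn whether

$$\|x-a\|<\|x-b\|.$$

Haghiri et al. (2018) built random forests from such **triplet comparisons**. In their classification experiments, with hundreds to thousands of variables, these forests were competitive with methods that see the coordinates.

Their theory does not reach this regime. Its central step shows that the cells of a tree become small, but it guarantees a halving of the diameter only after more than $25^d$ levels. It also requires a density bounded above and below on $[0,1]^d$, which excludes data of low intrinsic dimension. The authors point to this exponential dependence as a weakness in their supplement. Random projection trees, which use coordinates, make comparable progress in $O(d)$ projection splits (Dasgupta and Freund, 2008).

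There is a real obstacle to a polynomial bound. Once two pivots are drawn, the position of the cut is fixed. In high dimension, a small difference between the norms of the pivots can push their bisector away from almost all the data.

We show that, in the worst case, this obstacle costs a factor $\sqrt d$, up to logarithms. The upper bound applies to the unmodified unsupervised tree, on any bounded Euclidean distribution or finite dataset. We then show that a different use of the same triplet removes the factor.

Section 2 describes the trees. Section 3 states the results and outlines the main argument. The supplementary material contains the complete proofs.

## 2 Comparison-Based Trees

Let $\mu$ be a probability measure on $\mathbb R^D$. The root cell is the whole space. To split a cell, draw pivots $a,b$ independently from $\mu$ conditioned on that cell.

A **comparison tree** has as its two children the part of the cell where

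$$\|x-a\|\le\|x-b\|,$$

and the remainder. This is the continuous tree of Haghiri et al. (2018). Their unsupervised algorithm on a finite dataset draws two distinct data points of the cell instead.

A **ball tree** has as its two children the part of the cell where

$$\|a-x\|\le\|a-b\|,$$

called the inner child, and the remainder. At each node, a fair coin decides whether this inequality is made strict.

Both kinds of split go back to Uhlmann (1991), and the second also underlies the vantage-point trees of Yianilos (1993).

**Intuitive comparison.** Both trees spend one comparison per level, on the same three items. In a ball tree, $x$ and $b$ are exchangeable, so a random item enters the inner child with probability $1/2$. A comparison tree has no analogous guarantee that its cuts divide the data.

## 3 Theoretical Analysis

Diameter bounds are known for several trees that use coordinates. Dasgupta and Freund (2008) consider cells whose variance lies mostly in $d$ directions. Each of their projection splits reduces the average squared diameter by a factor $1-\Omega(1/d)$, and separate distance splits deal with outliers. Verma et al. (2009) study principal-direction and 2-means trees. Kpotufe (2009) derives regression rates for random projection trees.

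For comparison trees, Haghiri et al. (2017) bound the height under expansion conditions. The only published diameter bound we know is the exponential one described above.

### 3.1 Setting

**Assumption 3.1.** The measure $\mu$ is supported in the closed unit ball of $\mathbb R^D$.

For bounded data, this only fixes the origin and the scale. For a measure $\nu$, let $v(\nu)$ be the trace of its covariance matrix. For an integer $1\le d\le D$, let

$$\tau_d(\nu)=\min_H\int \operatorname{dist}(x,H)^2\,\nu(dx),$$

where $H$ ranges over affine subspaces of dimension $d$. This is the sum of the covariance eigenvalues beyond the largest $d$.

Let $X\sim\mu$ be independent of the tree. Write $A_k(X)$ for its cell at depth $k$, and $\nu_k$ for $\mu$ conditioned on that cell. We study

$$V_k=\mathbb E\,v(\nu_k).$$

The sequence $V_k$ is nonincreasing. We call $\sqrt{2V_k}$ the **average diameter**. It is the root mean squared distance from $X$ to a second random point of its cell.

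Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless indicated.

### 3.2 Main Results

**Theorem 3.1 (Diameter control for every distribution).** *Under Assumption 3.1, the comparison tree satisfies, for all $1\le d\le D$ and $k\ge1$,*

$$V_k\le 4\tau_d(\mu)+C\sqrt d\left(\frac{\log^2(2k)}{k}\right)^{1/3}.$$

*The same bound holds for the unsupervised tree grown to single points on any finite subset of the unit ball, with $\mu$ the empirical measure.*

Thus, for data in a $d$-dimensional affine subspace, $O(d^{3/2}\log^2(2d))$ levels bring the average diameter below any fixed fraction of the diameter of the support. The tree does not need to know $d$.

**Theorem 3.2 (The exponent is sharp).** *Let $d$ be sufficiently large.*

*(a) There is a distribution on the unit ball of $\mathbb R^d$ whose comparison tree satisfies $V_k\ge0.7$ for all $k\le c\,d^{3/2}/\sqrt{\log d}$.*

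*(b) If one pivot is instead drawn from each of two classes, there is a labeled distribution on that ball for which $V_k\ge0.7$ for all $k\le e^{cd}$.*

When $V_k\ge0.7$, the average diameter exceeds half the diameter of the support. The worst-case depth for the unsupervised tree is therefore $d^{3/2+o(1)}$. Part (b) shows that Theorem 3.1 cannot extend to the supervised pivot rule of Haghiri et al. (2018).

Nor can the doubling dimension replace $d$. The $N$ points $r_ie_i$, with distinct $r_i\in[1/2,1]$, have doubling dimension at most $\log_2N$. Yet every bisector of two of them cuts off a single point.

Under a density condition, we also control the ordinary diameter.

**Corollary 3.1 (The cube).** *Suppose $\mu$ has a density on $[0,1]^d$ between $f_{\min}>0$ and $f_{\max}$, and set $\kappa=f_{\max}/f_{\min}$. Grow a comparison tree from a convex cell $A$, and draw $X$ from $\mu$ conditioned on $A$. Then*

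$$\mathbb E\operatorname{diam}(A_k(X))^2\le C\kappa\, d^{5/2}\left(\frac{\log^2(2k)}k\right)^{1/3}\operatorname{diam}(A)^2 .$$

The required depth is polynomial in $d$ and $\kappa$. The earlier exponential bound covers all descendants of $A$ at once. Ours covers the cell of a random point, which is the quantity needed for consistency.

**Theorem 3.3 (Anchoring at a pivot).** *Under Assumption 3.1, the ball tree satisfies, for all $1\le d\le D$ and $k\ge0$,*

$$V_k\le C\tau_d(\mu)+C\exp\left(-\frac{ck}{d\log^2(2d)}\right).$$

No binary tree can improve this exponent by more than the logarithmic factor, even with coordinates. Take $\mu$ uniform on the unit ball of $\mathbb R^d$. Balls minimize variance at fixed volume, so a cell of mass $p$ has variance at least $\frac d{d+2}p^{2/d}$. Every partition into at most $2^k$ cells therefore has average variance at least $\frac d{d+2}2^{-2k/d}$.

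These results give finite-sample guarantees for forests. Take $n$ unlabeled and $n$ labeled observations, all independent. To grow a tree, feed it the unlabeled points in random order. Each point stops at the first node of depth less than $k$ that still lacks a pivot, and becomes a pivot there. Predict the mean label in the query's cell at depth $k$, or zero if that cell has no labels or has not been built. A forest averages any number of such trees.

**Corollary 3.2 (Regression).** *Suppose Assumption 3.1 holds, $Y\in[0,1]$, and $\eta(x)=\mathbb E[Y\mid X=x]$ is $\Lambda$-Lipschitz. For either kind of tree, the forest satisfies*

$$\mathbb E(\hat\eta(X)-\eta(X))^2\le\Lambda^2V_k+3\cdot2^k/n .$$

*For ball trees with $k=\lfloor\frac12\log_2n\rfloor$, the right side is at most*

$$C\Lambda^2\tau_d(\mu)+C(1+\Lambda^2)\,n^{-c/(d\log^2(2d))}.$$

### 3.3 Sketch of the Proof

The argument for Theorem 3.1 measures how strongly items disagree about which pivot is closer. Define

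$$J(x,z;a,b)=\big(\|x-a\|^2-\|x-b\|^2\big)_+^2\;\mathbf 1\{\|z-a\|\le\|z-b\|\}.$$

Let $\Gamma(\nu)$ be the expectation of $J$ when its four arguments are independent with law $\nu$.

**Proposition 3.1 (Variance forces disagreement).** *For every probability measure $\nu$ on the unit ball,*

$$v(\nu)\le4\tau_d(\nu)+60\sqrt d\;\Gamma(\nu)^{1/3}.$$

To prove it, we sort two independent samples by their distance to a common random point. If $\Gamma$ is small, the matrix of squared distances between the samples is close to a matrix that increases along rows and columns. We then evaluate one quadratic form in two ways. On monotone matrices, it dominates the squared mixed differences, up to a constant. On our Euclidean matrix, its expectation is nonpositive. The increments of one sample must therefore be nearly orthogonal to those of the other. In dimension $d$, this forces them to be short.

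The second step limits the disagreement along a path. Consider any tree whose splits are hyperplanes. Let $\rho_j$ be the distance from $X$ to the hyperplane at depth $j$. Let $q_j$ be the $\nu_j$-mass of the child that does not contain $X$. Set $q_j=0$ if there is no split.

**Proposition 3.2 (Few cuts have a large margin).** *If $\mathbb E\|X\|^2\le2$ and the tree is independent of $X$, then*

$$\sum_{j<k}\mathbb E\big[q_j\min(\rho_j^2,1)\big]\le40\log^2(2k).$$

A cut far from $X$ can be predicted from a noisy copy of $X$, and that copy carries little information. Charging progress to mutual information is a familiar device; see, for example, Russo and Van Roy (2016).

Together, the two propositions say that a large cell has disagreement at least of order $d^{-3/2}$, while the expected total over $k$ levels is $O(\log^2 k)$.

## 4 Conclusion and Future Work

On bounded data in $\mathbb R^d$, unsupervised comparison trees need $d^{3/2+o(1)}$ levels in the worst case to bring the average diameter below half the diameter of the data. Ball trees need $d^{1+o(1)}$ levels at the same cost per level.

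Three questions remain. We do not know the exact logarithmic factors. We do not claim that the dependence on $k$ in Theorem 3.1 is optimal for fixed $d$. Finally, most cuts in our lower bound remove almost no mass. It is therefore possible that comparison trees reach a small average diameter with most of the mass in only $2^{d^{1+o(1)}}$ cells, which would improve their sample-size guarantee.

---

# Supplementary Material

Section A proves the theorems and corollaries. Section B proves the two propositions and the auxiliary lemmas. Matrix norms and inner products are Frobenius.

We repeatedly use $\mathbb E\,\tau_d(\nu_j)\le\tau_d(\mu)$. This follows by using the optimal subspace for $\mu$ in every cell.

## A Main Proofs

### A.1 Proof of Theorem 3.1

If $x$ lies at distance $\rho$ from the bisector of $a$ and $b$, then

$$\big|\|x-a\|^2-\|x-b\|^2\big|=2\|a-b\|\rho\le4\min(\rho,1).$$

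Moreover, $J(x,z;a,b)$ vanishes unless the split separates $x$ from $z$. Hence

$$\mathbb E\,\Gamma(\nu_j)\le16\,\mathbb E\big[q_j\min(\rho_j^2,1)\big].$$

This also holds for distinct pivots on a finite dataset, since equal pivots contribute zero to $\Gamma$.

By monotonicity of $V_j$, Proposition 3.1 and Jensen's inequality,

$$V_k\le\frac1k\sum_{j<k}V_j\le4\tau_d(\mu)+60\sqrt d\left(\frac1k\sum_{j<k}\mathbb E\,\Gamma(\nu_j)\right)^{1/3}.$$

Proposition 3.2 bounds the last sum by $640\log^2(2k)$. ∎

### A.2 Proof of Theorem 3.2

Set $L=\lfloor\sqrt{d/\log d}/400\rfloor$. Let $X=R\Theta$, where $\Theta$ is uniform on the unit sphere and, independently, $R$ is uniform on

$$\{1-i/(4L):0\le i<L\}.$$

Then $R>3/4$ and $V_0=\mathbb ER^2\ge49/64$. Fix $k\le Ld/1000$.

**An ideal path.** Follow the path of $X$, but ignore every cut whose pivots have different radii. For such a cut, record that $X$ chose the pivot of smaller radius, and leave the cell unchanged.

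All other cuts pass through the origin, so the ideal cells $K_j$ are convex cones. Given the record before step $j$, the point $X$ has law $\mu(\cdot\mid K_j)$. Under this law the radius is still uniform and independent of the direction. The conditional means $\theta_j$ of $\Theta$ form a martingale.

A cut is retained with probability $1/L$, and then increases $\log(1/\mu(K_j))$ by at most $\log2$ in expectation. By Lemma B.3 and Doob's inequality,

$$\mathbb E\|\theta_k\|^2\le\frac{3k}{Ld},\qquad \mathbb P\Big(\max_{j\le k}\|\theta_j\|^2>\tfrac12\Big)\le\frac{6k}{Ld}.\tag{1}$$

**Ignored cuts remove little mass.** Suppose $\|\theta_j\|^2\le1/2$, and set $t=1/(100L)$. For independent directions $\Theta',\Theta''$ from $K_j$,

$$\langle\Theta',\Theta''\rangle-\|\theta_j\|^2=\langle\Theta'-\theta_j,\Theta''\rangle+\langle\theta_j,\Theta''-\theta_j\rangle.$$

By Lemma B.3, this exceeds $2t$ in absolute value with probability at most $4e^{-dt^2/4}$.

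Now draw $a,b,w$ independently from $K_j$, with prescribed radii such that $R_a<R_b$. Except with probability $\beta=8e^{-dt^2/4}$,

$$\|w-b\|^2-\|w-a\|^2\ge(R_b-R_a)\big(R_a+R_b-2\|\theta_j\|^2\big)-8t\ge\frac1{8L}-8t>0.$$

Thus $w$ chooses the pivot of smaller radius. Our choice of $L$ gives $\beta\le8d^{-4}$.

Given the record through an ignored cut $j$, the point $X$ has law $\mu(\cdot\mid K_j)$. So does each later pivot, by the tower property. Call it a failure if any of these points lies on the wrong side of an earlier ignored cut. By (1) and a union bound,

$$\mathbb P(\text{failure})\le\frac{6k}{Ld}+k(2k+1)\beta\le0.006+\frac{24}d.$$

**Coupling.** Until a failure occurs, the true cell of $X$ is contained in the ideal one. We may therefore generate the true pivots by rejection sampling, with the ideal pivots as first proposals. After a failure, continue the true path with fresh randomness. If no failure occurs, the two paths have the same record of pivots and choices.

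The mean of the true cell is a function of its record, with values in the unit ball. Any function of the ideal record predicts $X$ with mean squared error at least $V_0-\mathbb E\|\theta_k\|^2$. Squared errors in the unit ball are at most 4, so

$$V_k\ge\frac{49}{64}-0.003-4\left(0.006+\frac{24}d\right)\ge0.7$$

for large $d$. This proves (a).

For (b), take $L=2$ and let the label be the radius. Every cut is then ignored, and $\theta_j=0$. The bound $\beta=8e^{-d/160000}$ holds for any prescribed radii. The same coupling gives $V_k\ge49/64-4k(2k+1)\beta$, which proves (b). ∎

### A.3 Proof of Theorem 3.3

Variance alone does not register progress on rare, distant points. For $\nu$ of bounded support, we use instead

$$\Psi(\nu,o)=\int_0^\infty2t\,\nu(\|x-o\|>t)^{1/2}\,dt,\qquad\Psi(\nu)=\min_{o\in\mathbb R^D}\Psi(\nu,o).$$

The minimum exists by continuity and coercivity. We have $v(\nu)\le\Psi(\nu)$ and $\Psi(\mu)\le1$. Both functionals are concave in $\nu$, so splitting cannot increase their mass-weighted averages.

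We claim that a ball tree started at any such $\nu$ satisfies, for some $k_0\le Cd\log^2(2d)$ depending only on $d$,

$$\mathbb E\,\Psi(\nu_{k_0})\le\tfrac{61}{64}\Psi(\nu)+C\tau_d(\nu).\tag{2}$$

Applying (2) to every cell at depths $0,k_0,2k_0,\dots$ and summing the geometric series proves the theorem.

The claim is trivial if $\Psi(\nu)=0$. Otherwise translate and rescale so that $\Psi(\nu)=\Psi(\nu,0)=1$. Put $h(t)=\nu(\|x\|>t)$ and $g(t)=\int_0^t2s\sqrt{h(s)}\,ds$. Since $t^2\sqrt{h(t)}\le g(t)\le1$, a point $X\sim\nu$ satisfies

$$h(2)\le\tfrac1{16},\qquad\mathbb E\|X\|^2\le1,\qquad\mathbb E\|X\|^4=\int4t^3h\le\int2gg'=1.$$

Let $\Psi_{\rm out}(\lambda)$ be the part of the integral $\Psi(\lambda,0)$ over $t\ge6$.

**Case 1: $\Psi_{\rm out}(\nu)\ge1/4$.** Let $p$ be the mass of the inner child of the first split. If $\|a\|,\|b\|\le2$, that child lies in $\{\|x\|\le6\}$. The weighted average of $\Psi_{\rm out}$ over the two children is then

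$$\sqrt{1-p}\;\Psi_{\rm out}(\nu)\le(1-p/2)\,\Psi_{\rm out}(\nu).$$

Exchangeability of $X$ and $b$, together with the fair coin, gives $\mathbb Ep=1/2$. Hence

$$\mathbb E\big[p\,\mathbf 1\{\|a\|,\|b\|\le2\}\big]\ge\tfrac12-\tfrac2{16}=\tfrac38.$$

Using concavity for the remaining contributions, we get $\mathbb E\Psi(\nu_1)\le1-\frac3{16}\cdot\frac14=\frac{61}{64}$. Later splits preserve this bound.

**Case 2: $\Psi_{\rm out}(\nu)<1/4$.** If $\tau_d(\nu)\ge2^{-21}$, then (2) holds for large $C$, because its left side is at most 1. Otherwise apply Lemma B.2 with $r=2^{12}$ and $k_0$ a sufficiently large multiple of $d\log^2(2d)$. This gives $V_{k_0}\le2^{-20}$.

Let $\lambda$ be the law in a cell at depth $k_0$, with mean $\bar x$. If $\|\bar x\|\le24$, Chebyshev's inequality and the triangle inequality give

$$\Psi(\lambda,\bar x)\le\int_0^{48}2\sqrt{v(\lambda)}\,dt+\int_{48}^\infty2t\,\lambda(\|x\|>t-24)^{1/2}dt\le96\sqrt{v(\lambda)}+2\Psi_{\rm out}(\lambda).$$

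The other cells have total mass at most $24^{-2}$. For them we use $\Psi(\lambda,0)\le36+\Psi_{\rm out}(\lambda)$. Since $\Psi_{\rm out}$ is concave,

$$\mathbb E\Psi(\nu_{k_0})\le96\cdot2^{-10}+\tfrac12+\tfrac{36}{576}<\tfrac23.$$

This proves (2). ∎

### A.4 Proof of Corollary 3.1

A convex body whose uniform law has mean zero and identity covariance lies in the ball of radius $\sqrt{d(d+2)}$ (Kannan et al., 1995). By a linear change of variables, every convex body has squared diameter at most $4d(d+2)$ times the total variance of its uniform law.

The cells are convex, and $\nu_k$ has density at least $1/\kappa$ relative to the uniform law on its cell. Therefore

$$\operatorname{diam}(A_k(X))^2\le4\kappa\, d(d+2)\,v(\nu_k).$$

Since $A$ lies in a ball of radius $\operatorname{diam}(A)$, Theorem 3.1 applies after rescaling, with $\tau_d=0$. ∎

### A.5 Proof of Corollary 3.2

By Jensen's inequality, it suffices to treat one tree. Extend its unlabeled sample to an infinite independent stream. The resulting tree has the law described in Section 2.

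The expected number of stream points needed to complete the path of $X$ is

$$\sum_{j<k}2\,\mathbb E\big[1/\mu(A_j(X))\big]\le2^{k+1}.$$

By Markov's inequality, an incomplete path adds at most $2^{k+1}/n$ to the risk.

Now condition on the complete partition. Replacing $\eta$ by its mean on each cell costs at most $\Lambda^2$ times the average cell variance. For a cell of mass $p$ containing $N$ labeled points, estimating that mean adds at most

$$p\left(\tfrac14\,\mathbb E\big[N^{-1}\mathbf 1\{N>0\}\big]+\mathbb P(N=0)\right)\le\frac1{2n}+\frac1{en}\le\frac1n.$$

Summing over at most $2^k$ cells proves the first assertion. The second follows from Theorem 3.3. ∎

## B Auxiliary Results

### B.1 Monotone Matrices

We index $m\times m$ matrices cyclically. Let $S$ and $T$ be the shifts $(SG)_{ij}=G_{i+1,j}$ and $(TG)_{ij}=G_{i,j+1}$. Define

$$\partial_1=(S-1)(T+1),\qquad\partial_2=(S+1)(T-1),\qquad\partial_{12}=(S-1)(T-1),$$

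and $Q(G,H)=\langle\partial_1G,\partial_2H\rangle$. Since the shifts are commuting isometries,

$$Q(G,H)=-\big\langle G,(S-S^{-1})(T-T^{-1})H\big\rangle.\tag{3}$$

The operator in (3) is self-adjoint and equals $(1+S^{-1})(1+T^{-1})\partial_{12}$. Consequently $Q$ is symmetric, and

$$|Q(G,H)|\le4\|G\|\,\|\partial_{12}H\|\le16\|G\|\,\|H\|.\tag{4}$$

**Lemma B.1 (Mixed differences of a monotone matrix).** *Let $M$ have entries in $[0,4]$, nondecreasing from index 1 to index $m$ along every row and column. Then*

$$\|\partial_{12}M\|^2\le Q(M,M)+384.$$

*Proof.* We sum $(\partial_{12}M)^2-(\partial_1M)(\partial_2M)$ over all entries.

For $i,j<m$, put

$$\alpha=M_{i+1,j}-M_{ij},\qquad\beta=M_{i,j+1}-M_{ij},\qquad t=M_{i+1,j+1}-M_{ij}.$$

Then $0\le\alpha,\beta\le t$, and the summand is

$$(t-\alpha-\beta)^2-t^2+(\alpha-\beta)^2=-2\alpha(t-\alpha)-2\beta(t-\beta)\le0.$$

For $i=m$ and $j<m$, we have $|\partial_{12}M|\le\partial_2M\le8$ and $|\partial_1M|\le8$. The summand is thus at most $16\,\partial_2M$. These values of $\partial_2M$ telescope to at most 8, so they contribute at most 128.

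The entries with $j=m$ and $i<m$ contribute at most 128 in the same way. The corner contributes at most $64+64$. ∎

### B.2 Proof of Proposition 3.1

Fix $m\ge2$ and write $\Gamma=\Gamma(\nu)$. Draw a point $z$ and two samples of size $m$, all independently from $\nu$. Sort each sample by increasing distance to $z$, breaking ties by the order of drawing. Call the results $x_1,\dots,x_m$ and $y_1,\dots,y_m$. Given $z$, these two sequences are independent and identically distributed. Set

$$F_{ij}=\|x_i-y_j\|^2,\qquad W=\sum_{i=1}^m(x_{i+1}-x_i)(x_{i+1}-x_i)^\top,$$

with $x_{m+1}=x_1$.

**A nearby monotone matrix.** Let $F^r_{ij}=\max_{l\le j}F_{il}$ and $F^c_{ij}=\max_{l\le i}F_{lj}$. Then

$$\|F^r-F\|^2\le\sum_i\sum_{l\ne j}J(x_i,z;y_l,y_j).$$

The right side does not depend on how the samples are ordered. Its expectation is therefore at most $m^3\Gamma$. The same bound holds for $F^c$.

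Obtain $M$ by sorting each column of $F^r$. Its rows remain nondecreasing, because order statistics preserve coordinatewise inequalities (see Gale and Karp, 1972). The columns of $F^c$ are already sorted, so the rearrangement inequality gives $\|M-F^c\|\le\|F^r-F^c\|$. Hence $\|M-F\|\le\|F^r-F\|+2\|F^c-F\|$, and

$$\varepsilon:=\big(\mathbb E\|M-F\|^2\big)^{1/2}\le3\sqrt{m^3\Gamma}.\tag{5}$$

**The Euclidean sign.** Expand $F_{ij}=\|x_i\|^2+\|y_j\|^2-2\langle x_i,y_j\rangle$. The first two terms are annihilated by $\partial_{12}$. By (4) and symmetry, they do not affect $Q$. Equation (3) gives

$$Q(F,F)=-4\langle\Omega_x,\Omega_y\rangle,\qquad\text{where }\Omega_x=\sum_ix_i(x_{i+1}-x_{i-1})^\top$$

and $\Omega_y$ is defined likewise. Conditional independence now yields

$$\mathbb E\,Q(F,F)=-4\,\mathbb E\big\|\mathbb E[\Omega_x\mid z]\big\|^2\le0.\tag{6}$$

**The increments are nearly orthogonal.** Put $N^2=\mathbb E\|\partial_{12}F\|^2$. Expand $Q(M,M)$ with $M=F+(M-F)$. By (4), (6) and Cauchy–Schwarz,

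$$\mathbb E\,Q(M,M)\le8\varepsilon N+16\varepsilon^2.$$

Since $\|\partial_{12}F\|\le\|\partial_{12}M\|+4\|M-F\|$, Lemma B.1 gives

$$N^2\le768+16\varepsilon N+64\varepsilon^2.$$

It follows that $N\le28+20\varepsilon$.

On the other hand, $(\partial_{12}F)_{ij}=-2\langle x_{i+1}-x_i,\,y_{j+1}-y_j\rangle$. Therefore

$$N^2=4\,\mathbb E\big\|\mathbb E[W\mid z]\big\|^2\ge4\|\mathbb EW\|^2.$$

With (5), we obtain

$$\|\mathbb EW\|\le14+30\sqrt{m^3\Gamma}.\tag{7}$$

**The increments are short.** Let $\Pi$ project onto the top $d$ eigenvectors of the covariance of $\nu$, and let $\bar x$ be the mean of $\nu$. Cauchy–Schwarz gives $\operatorname{tr}(\Pi\,\mathbb EW)\le\sqrt d\,\|\mathbb EW\|$. Also,

$$\operatorname{tr}\big((I-\Pi)W\big)\le4\sum_i\|(I-\Pi)(x_i-\bar x)\|^2,$$

and the right side has expectation $4m\tau_d(\nu)$. Thus

$$\frac{\operatorname{tr}\mathbb EW}m\le4\tau_d(\nu)+\sqrt d\left(\frac{14}m+30\sqrt{m\Gamma}\right).\tag{8}$$

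**From increments to variance.** For $i<j-1$, the point $z$ is at least as close to $x_i$ as to $x_{j-1}$. Hence

$$\|x_j-x_i\|^2\le\|x_j-x_{j-1}\|^2+J(x_j,z;x_i,x_{j-1})^{1/2}.$$

For $i=j-1$, the inequality holds without the last term.

Sum over all $i<j$. The left side has expectation $m(m-1)v(\nu)$. The first terms on the right sum to at most $(m-1)\operatorname{tr}W$. There are at most $m^2/2$ terms involving $J$. Their squares sum to at most the sum of $J$ over all ordered triples of distinct sample indices, which has expectation at most $m^3\Gamma$. By Cauchy–Schwarz and (8),

$$v(\nu)\le\frac{\operatorname{tr}\mathbb EW}m+2\sqrt{m\Gamma}\le4\tau_d(\nu)+\sqrt d\left(\frac{14}m+32\sqrt{m\Gamma}\right).$$

**Conclusion.** If $0<\Gamma<1$, take $m=\lceil\Gamma^{-1/3}\rceil$ and use $14+32\sqrt2<60$. If $\Gamma=0$, let $m\to\infty$. If $\Gamma\ge1$, the proposition follows from $v(\nu)\le1$. ∎

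### B.3 Proof of Proposition 3.2

Condition on the tree, and let $B_j$ indicate the child taken by $X$ at depth $j$. Fix $s\in(0,1]$. Let $\tilde X$ be $X$ plus independent Gaussian noise of covariance $\sigma^2I$, where

$$\sigma^2=\frac{s^2}{8\log(2k)}.$$

The chain rule for mutual information and data processing give

$$\sum_{j<k}I(B_j;\tilde X\mid B_0,\dots,B_{j-1})\le I(X;\tilde X)\le\frac{\mathbb E\|X\|^2}{2\sigma^2}\le\frac{8\log(2k)}{s^2}.\tag{9}$$

The middle inequality bounds mutual information by the expected relative entropy of $\mathcal N(X,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$.

Condition further on a cell at depth $j$ that is split, and let $\pi$ be the law of $B_j$. We define a forecast $\hat\pi$ from $\tilde X$. If $\tilde X$ is within distance $s/2$ of the hyperplane, set $\hat\pi=\pi$. Otherwise let $\hat\pi$ be the average of $\pi$ and the point mass on the side containing $\tilde X$. Nonnegativity of relative entropy gives, within this cell,

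$$I(B_j;\tilde X)\ge\mathbb E\log\frac{\hat\pi(B_j)}{\pi(B_j)}.$$

The logarithm is always at least $-\log2$.

The noise component normal to the hyperplane exceeds $s/2$ in absolute value with probability at most $1/k$. Outside that event, the forecast never favors the wrong side, so the logarithm is nonnegative. If in addition $\rho_j>s$, the logarithm equals

$$\log\left(\frac12+\frac1{2(1-q_j)}\right)\ge\log(1+q_j/2)\ge q_j/3.$$

The $j$th term in (9) is therefore at least $\frac13\mathbb E[q_j\mathbf 1\{\rho_j>s\}]-2/k$. It follows that

$$\sum_{j<k}\mathbb E\big[q_j\mathbf 1\{\rho_j>s\}\big]\le\frac{24\log(2k)}{s^2}+6.$$

Finally, use

$$\min(\rho^2,1)\le\frac1k+\int_{k^{-1/2}}^12s\,\mathbf 1\{\rho>s\}\,ds.$$

The sum in the proposition is at most $7+24\log(2k)\log k\le40\log^2(2k)$. ∎

### B.4 Technical Results

**Lemma B.2 (Ball trees under moment bounds).** *Suppose $X\sim\nu$ satisfies $\mathbb E\|X\|^2\le1$ and $\mathbb E\|X\|^4\le1$. For all $r\ge1$ and $k\ge1$, the ball tree started at $\nu$ satisfies*

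$$V_k\le\tau_d(\nu)+\frac4{r^2}+Cr^2\sqrt{\frac dk}\,\log(2k).$$

*Proof.* Lift $x$ to $(x,\|x\|^2)$. The lifted variable has second moment at most 2. A ball split becomes a hyperplane split with normal $(-2a,1)$, so Proposition 3.2 applies. Write $f_a(x)=\|x-a\|^2$. If $a,b,x$ have norm at most $r$, the lifted distance $\rho$ satisfies

$$\min(\rho^2,1)\ge\frac{(f_a(x)-f_a(b))^2}{16r^4}.$$

Consider a cell with law $\lambda$, and set $p=\lambda(\|x\|\le r)$. Let $\lambda'$ be $\lambda$ conditioned on this ball, with covariance $\Sigma$. If $p=0$, all terms involving $\lambda'$ below are zero.

Draw $a,b,x,z$ independently from $\lambda'$. Let $f_1\le f_2\le f_3$ be the sorted values of $f_a$ at $b,x,z$, with ties ordered at random. Given these values, each of the following events has probability $1/12$:

- The order is $z,b,x$ and the inequality is weak. Then $x$ and $z$ are separated unless $f_3=f_2$.
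- The order is $x,b,z$ and the inequality is strict. Then $x$ and $z$ are separated unless $f_2=f_1$.

Since $(f_3-f_2)^2+(f_2-f_1)^2\ge\frac12(f_3-f_1)^2$,

$$\mathbb E\big[(f_a(x)-f_a(b))^2\,\mathbf 1\{x,z\text{ separated}\}\big]\ge\tfrac1{24}\,\mathbb E(f_a(x)-f_a(z))^2\ge\tfrac13\|\Sigma\|^2.$$

The last step takes the variance over $a$ first. That variance is $4(x-z)^\top\Sigma(x-z)$, with mean $8\|\Sigma\|^2$.

Four independent draws from $\lambda$ all lie in the ball with probability $p^4$. Thus, within this cell,

$$\mathbb E\big[q\min(\rho^2,1)\big]\ge\frac{p^4\|\Sigma\|^2}{48r^4}.\tag{10}$$

Next, write $v(\lambda)$ as half the mean squared distance between two independent points, and distinguish whether both lie in the ball. This gives

$$v(\lambda)\le p^2v(\lambda')+4\int_{\|x\|>r}\|x\|^2\,d\lambda.$$

We have $v(\lambda')\le\tau_d(\lambda')+\sqrt d\,\|\Sigma\|$ and $p\,\tau_d(\lambda')\le\tau_d(\lambda)$. Hence

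$$v(\lambda)\le\tau_d(\lambda)+\sqrt d\,p^2\|\Sigma\|+\frac4{r^2}\int\|x\|^4\,d\lambda.$$

Average over cells and over depths $j<k$. Bound the middle term by Cauchy–Schwarz, (10) and Proposition 3.2. ∎

**Lemma B.3 (Directions in a convex cone).** *Let $d\ge2$, and let $K\subset\mathbb R^d$ be a convex cone covering a fraction $p>0$ of the unit sphere. Let $\Theta$ be uniform on that part of the sphere, with mean $\theta$. For $\|u\|\le1$ and $t>0$,*

$$\mathbb P\big(|\langle u,\Theta-\theta\rangle|>t\big)\le2e^{-dt^2/4},\qquad\|\theta\|^2\le\frac4d\log\frac1p.$$

*Proof.* Let $g$ be a standard Gaussian vector conditioned on $K$. By the Brascamp–Lieb variance inequality, a Gaussian of identity covariance, conditioned on a convex set, has covariance at most $I$.

This applies to every exponential tilt of $g$. The Hessian of its log moment generating function is therefore at most $I$, and

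$$\mathbb Ee^{\langle w,g-\mathbb Eg\rangle}\le e^{\|w\|^2/2}\qquad\text{for all }w.$$

Write $g=\|g\|\Theta$. The two factors are independent, $\|g\|$ has the chi distribution with $d$ degrees of freedom, and $(\mathbb E\|g\|)^2\ge d-1\ge d/2$. Jensen's inequality in $\|g\|$ gives

$$\mathbb Ee^{\langle w,\Theta-\theta\rangle}\le e^{\|w\|^2/d}.$$

The tail bound follows by Chernoff's method.

Now apply this moment bound to the whole sphere. Conditioning on $K$ and using Jensen's inequality yields $e^{\langle w,\theta\rangle}\le p^{-1}e^{\|w\|^2/d}$. Taking $w=d\theta/2$ proves the second assertion. ∎
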